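# When Does Norm-Rescaled Distortion Learning Converge? Condition-Number Thresholds for ScaleClip

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated client can learn its protective distortion by alternating gradient steps with a rescaling that keeps the distortion's norm in a prescribed interval. For the Euclidean norm, rescaling is a projection and stationarity guarantees are available. For the $L_1$ norm it is not a projection. We study when this learner converges on a strongly convex loss with condition number $\kappa$ in dimension $d$. With only an upper bound on the norm, we find the exact threshold for convergence at all admissible step sizes, for every norm. For $L_1$ it is $\kappa=(\sqrt d+1)/(\sqrt d-1)$. For least squares with vanishing step sizes, the $L_1$ threshold moves to $\kappa-1=\Theta(d^{-1/4})$. A lower bound on the norm, which is how the privacy budget enters, leaves no safe range at all. For every non-Euclidean norm in dimension $d\ge3$ and every $\kappa>1$, some loss makes the learner fail to converge from almost every starting point on the inner sphere.

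## 1. Introduction

Distortion-based protection in federated learning perturbs each local model before it is released. Zhang et al. [1] learn this perturbation. A privacy budget fixes an interval $[l,u]$ for its intensity $h$. The client takes gradient steps on its utility loss and, after each step, rescales the distortion into that interval. The rescaling operation is called ScaleClip.

Their PL learner uses $h=\|\cdot\|_2$. There ScaleClip is a Euclidean projection, and they prove an $O(1/M)$ average stationarity bound after $M$ exact-gradient steps. Their LS learner uses $h=\|\cdot\|_1$, and they explicitly exclude it from that theorem.

We ask whether the exclusion reflects the proof or the algorithm: **for which norms and which losses does gradient descent with ScaleClip converge?** The answer is governed by the *obliqueness* $\omega\ge1$ of the norm, the secant of the largest angle between a radius of its unit ball and the corresponding normal. For $L_1$, $\omega=\sqrt d$. Write $q=(\kappa-1)/(\kappa+1)$.

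**Our Contributions.** First, we analyze the upper bound $u$, which we call the ceiling.

- If $q\omega<1$, the learner converges at every admissible step size, linearly for constant steps, and tolerates gradient errors. If $q\omega>1$, it can have several fixed points or a cycle (Theorem 5.1).
- For least squares with vanishing steps, the relevant quantity is $q^2\omega$. The $L_1$ learner always converges if $\kappa-1\le d^{-1/4}/\sqrt2$. For large $d$, it can fail almost surely once $\kappa-1\ge3d^{-1/4}$ (Theorem 5.2).

Second, we analyze the lower bound $l$, which we call the floor.

- In dimension $d\ge3$, every non-Euclidean norm admits almost sure non-convergence with $\kappa$ arbitrarily close to 1. Hence the stationarity bound of [1] characterizes the Euclidean norm (Theorem 5.3 and Corollary 5.4).
- With its own Laplace initialization, the LS learner fails to converge with probability $1-e^{-\Omega(d)}$ on a nearly isotropic least-squares loss (Theorem 5.3).

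## 2. Related Work

**Rescaling in Learning Algorithms.** The closest result is Theorem 5.1 of [1], which requires an exact Euclidean projection. Gouk et al. [2] rescale weight matrices by an operator norm after each update and evaluate the method empirically. Huang et al. [3] observe that Euclidean renormalization acts as adaptive weight decay. Mhammedi [4] obtains regret guarantees with radial maps onto general convex bodies by passing to surrogate losses. Schneider and Kuhn [5] differentiate through a radial layer. These last two methods modify the gradient, whereas ScaleClip does not. We know of no earlier convergence threshold for the unmodified iteration.

**Multiplicative Normalization.** Miller and MacKay [6] show that linear Hebbian rules with multiplicative normalization converge to a principal eigenvector. We borrow this power-iteration viewpoint. Wiskott and Sejnowski [7] point out that a growth rule and a normalization rule need not come from a common constrained optimization problem. Our theorems quantify when such a mismatch destroys convergence.

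**Geometric and Dynamical Tools.** De Figueiredo and Karlovitz [8] characterize inner-product spaces of dimension at least three by nonexpansiveness of the radial retraction in the space's own norm. Our characterization differs, since ellipsoidal norms also fail it. Our least-squares example uses rank-one pole placement, an idea from control theory that also underlies [9]. The almost-sure statements use the standard stable-manifold cone argument; see [10] for its role in saddle avoidance.

## 3. Preliminaries

**Distortion Subproblem.** Fix a client, a round and a mini-batch. Let $x\in\mathbb R^d$, $d\ge2$, be the distortion ($\alpha$ in [1]), and let $f(x)$ be its utility loss. We set the optional negative-norm regularizer of [1] to zero. The intensity $h$ is a norm, and $x$ is feasible if $l\le h(x)\le u$. We write $|\cdot|$ for the Euclidean norm and its operator norm. "Non-Euclidean" means that $h$ is not a multiple of $|\cdot|$.

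**Loss Class.** Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $\kappa=L/\mu>1$. Dividing $f$ by $(\mu+L)/2$ gives $\mu=1-q$ and $L=1+q$. Call this normalized class $\mathcal F_q$. For $f\in\mathcal F_q$, the map
$$g(x)=x-\nabla f(x)$$
is $q$-Lipschitz. Quadratic, or least-squares, losses correspond to $g(x)=b+Bx$ with $B$ symmetric and $|B|\le q$. Replacing $f(x)$ by $a^2f(x/a)$ rescales the whole problem, so we may normalize $l$ or $u$.

## 4. The Framework

**Obliqueness.** Define
$$\omega=\sup_z\frac{|z|\,|\nabla h(z)|}{h(z)},\qquad R(z)=\frac{z}{\max\{1,h(z)/u\}},$$
where the supremum runs over points at which $h$ is differentiable. For $L_1$ and $L_\infty$, $\omega=\sqrt d$. For the spectral norm on $r\times r$ matrices, $\omega=\sqrt r$.

**Lemma 4.1.** The Euclidean Lipschitz constant of $R$ is $\omega$. It is approached by pairs of points in $\{h>u\}$.

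**Rest Points.** A feasible $x$ is a *rest point* if $g(x)=tx$ and one of the following holds:

- $t=1$;
- $t>1$ and $h(x)=u$;
- $t<1$ and $h(x)=l>0$.

For $l=0$, this is equivalent to $x=R(g(x))$. Such a point minimizes $f+\frac{t-1}2|\cdot|^2$. Thus $L_1$ rescaling selects a ridge solution, which need not solve the $L_1$-constrained problem. The cost is as follows.

**Lemma 4.2.** Let $h=\|\cdot\|_1$ and $l=0$. Every rest point $x$ satisfies
$$f(0)-f(x)\ge\frac{2}{1+\sqrt d}\Big(f(0)-\min_{h\le u}f\Big),$$
and the constant is optimal.

## 5. Convergence of the Rescaled Learner

### 5.1 The Algorithm

ScaleClip, denoted $S$, leaves feasible points unchanged and radially moves other nonzero points to the violated bound. If $l>0$, let $S(0)$ be any point of the floor. From a feasible $x_1$, the learner runs
$$x_{m+1}=S\big(x_m-\tau_m\nabla f(x_m)\big)=S\big((1-\tau_m)x_m+\tau_mg(x_m)\big).\tag{1}$$
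A *schedule* is a sequence $\tau_m\in(0,1]$ with $\sum\tau_m=\infty$. Before normalization, $\tau=1$ is the step size $2/(\mu+L)$, and $\tau=1/(1+q)$ is $1/L$.

The *LS initialization* of [1] draws $x_1$ with independent centered Laplace coordinates of a common scale. It then sets $l=\|x_1\|_1$ and $u=2l$.

When $l=0$, we have $S=R$. Positive results for this case also cover every run with $l>0$ that triggers the floor only finitely often.

### 5.2 Main Results

**Theorem 5.1 (Exact ceiling threshold).** Let $h$ be any norm, $l=0$, and $\rho=q\omega$.

(a) If $\rho<1$, every $f\in\mathcal F_q$ has a unique rest point $x^*$. For every schedule, with arbitrary gradient errors of Euclidean norm at most $\nu$,
$$|x_{M+1}-x^*|\le\omega|x_1-g(x^*)|\prod_{m=1}^M\big(1-(1-\rho)\tau_m\big)+\frac{\omega\nu}{1-\rho}.$$

(b) If $\rho>1$, some quadratic in $\mathcal F_q$ has two rest points. If $\tau\in(0,1]$ and $\rho>(2-\tau)/\tau$, some quadratic in $\mathcal F_q$ has an orbit of period two at constant step $\tau$.

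Taking $\tau=1$ in (b) shows that the threshold $\rho=1$ is sharp. Multiplying Lipschitz constants would give (a) only when $\omega(1-\tau+\tau q)<1$, which forces $\tau>1-1/\omega$. Our proof instead uses a Lyapunov function that also tracks the ray through the iterate.

For least squares, convergence survives well past the loss of uniqueness.

**Theorem 5.2 (Second ceiling threshold).** Let $l=0$.

(a) Let $h$ be any norm, let $f\in\mathcal F_q$ be quadratic, and suppose $q^2\omega\le1/8$. For every schedule with $\tau_m\to0$ and every feasible start, all limit points of (1) are rest points. If $h$ is polyhedral, the run converges.

(b) Let $h=\|\cdot\|_1$ and $C>2$. If $d\ge d_0(C)$ and $q^2\sqrt d\ge C$, there is a quadratic $f\in\mathcal F_q$ with the following property. For every schedule $(\tau_m)$ and all but countably many $c\in(0,1)$, the run with steps $(c\tau_m)$ fails to converge from Lebesgue-almost every feasible start.

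No condition on $\kappa>1$ protects against the floor.

**Theorem 5.3 (No floor threshold).** Fix any $q\in(0,1)$, and consider schedules with $\tau_m\le1/(1+q)$.

(a) Let $d\ge3$, let $h$ be non-Euclidean, and let $0<l\le u$. There is a $C^\infty$ loss $f\in\mathcal F_q$ such that, for every such schedule, (1) fails to converge from almost every point of $\{h=l\}$.

(b) There are absolute constants $c,d_0>0$ such that the following holds for $h=\|\cdot\|_1$, $d\ge d_0$, and any Laplace scale. There is a quadratic $f\in\mathcal F_q$ such that, for every such schedule, the run with LS initialization converges with probability at most $2e^{-cd}$.

**Corollary 5.4.** Fix $d\ge3$, $0<l<u$, $q\in(0,1)$ and a constant step $\tau<1/(1+q)$. The bound
$$\frac1M\sum_{m=1}^M\frac{|x_{m+1}-x_m|^2}{\tau^2}=O(1/M)$$
holds for every $f\in\mathcal F_q$ and every feasible start if and only if $h$ is a multiple of the Euclidean norm.

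**Remark.** The $L_1$ learner is easy to repair. Below the floor, add $(l-\|z\|_1)/d$ to the magnitude of each coordinate of the trial point $z$. By Cauchy–Schwarz, this gives a nearest feasible point. Above the ceiling, project onto the $L_1$ ball [11]. The resulting map is an exact projection, so the stationarity theorem of [1] applies.

## Appendix A. Broader Impact and Limitations

The results concern the inner distortion loop and make no privacy claim. The negative results are asymptotic and worst-case, so they do not contradict the ten-step experiments of [1]. We report no experiments.

We do not settle the boundary case $q\omega=1$, or the best constant between $1/8$ and $2$ in Theorem 5.2. For non-quadratic losses with vanishing steps, we only locate the $L_1$ ceiling threshold for $\kappa-1$ between orders $d^{-1/2}$ and $d^{-1/4}$.

## Appendix B. Analysis for Section 4

**Proof of Lemma 4.1.** The map $R$ is locally Lipschitz and is the identity on $\{h\le u\}$. At a differentiability point with $h(z)>u$, put $n=\nabla h(z)$. Then $\langle n,z\rangle=h(z)$ and
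$$DR(z)=\frac u{h(z)}\Big(I-\frac{zn^\top}{\langle n,z\rangle}\Big).$$
The oblique projection in parentheses has norm $|z||n|/\langle n,z\rangle$. Thus $|DR|\le\omega$ almost everywhere. Scaling a nearly extremal $z$ so that $h(z)\downarrow u$ proves sharpness. ∎

**Proof of Lemma 4.2.** Order the coordinates so that $|x_1|=\|x\|_\infty$, and call the remaining block $x'$. Then
$$\|x\|_1\|x\|_\infty\le x_1^2+\sqrt{d-1}\,|x_1||x'|\le\tfrac{1+\sqrt d}2|x|^2.$$
With $\lambda=t-1\ge0$, we have $\nabla f(x)=-\lambda x$. Convexity gives $f(0)-f(x)\ge\lambda|x|^2$ and
$$f(x)-\min_{h\le u}f\le\lambda\big(\|x\|_1\|x\|_\infty-|x|^2\big)\le\tfrac{\sqrt d-1}{2}\lambda|x|^2.$$
These imply the bound. Equality is approached by $f(x)=\frac12|x-sb|^2$ with $b=(1+\sqrt d,1,\dots,1)$ and $s\to\infty$, whose rest point is $ub/\|b\|_1$. ∎

**Lemma B.1.** If a run of (1) converges, its limit is a rest point.

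*Proof.* Write the trial point as $(1+\tau_m\lambda_m)x_{m+1}$, with $\lambda_m=0$ when no rescaling occurs. Feasibility of $x_m$ gives $|\lambda_m|h(x_{m+1})\le h(\nabla f(x_m))$, so $\lambda_m$ is bounded. Sum
$$x_{m+1}-x_m=-\tau_m\big(\nabla f(x_m)+\lambda_mx_{m+1}\big)$$
over $m\le M$ and divide by $\sum_{m\le M}\tau_m$. The limit $x$ satisfies $\nabla f(x)+\lambda x=0$, where $\lambda$ is a limit point of the weighted averages of $\lambda_m$. If $\lambda>0$, the ceiling is triggered infinitely often, so $h(x)=u$. Likewise, $\lambda<0$ implies $h(x)=l>0$. ∎

## Appendix C. Analysis for Theorem 5.1

**Part (a).** By Lemma 4.1, $R\circ g$ is a contraction. Let $x^*$ be its fixed point and put $g^*=g(x^*)$. Define
$$V(x)=\max\Big\{|x-x^*|,\ \omega\min_{s\ge1}|sx-g^*|\Big\}.$$
Consider a step $x'=R(\tilde x)$, where $\tilde x=(1-\tau)x+\tau\hat g$ and $|\hat g-g(x)|\le\nu$. Then
$$|R(\hat g)-x^*|\le\omega|\hat g-g^*|\le W:=\rho V(x)+\omega\nu.$$

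We represent $\tilde x$ in two ways. First, write $x=\sigma y$, where $\sigma\in(0,1]$ and $y$ attains the minimum in $V$. With $a=(1-\tau)\sigma+\tau\le1$,
$$\tilde x=ay',\qquad y'=(1-w)y+w\hat g,\qquad w=\tau/a\in[\tau,1].$$
Second, write $\hat g=tR(\hat g)$ with $t\ge1$. With $a'=1-\tau+\tau t\ge1$,
$$\tilde x=a'z,\qquad z=(1-w')x+w'R(\hat g),\qquad w'=\tau t/a'\in[\tau,1].$$

The point $z$ is feasible, and $R$ is monotone along rays. Hence $x'$ lies on the segment $[z,R(y')]$, and $y'\in[1,\infty)x'$. Moreover,
$$|z-x^*|\le(1-w')V(x)+w'W,$$
$$|R(y')-x^*|\le\omega|y'-g^*|\le(1-w)V(x)+wW.$$
Therefore $V(x')\le\max_{s\in[\tau,1]}\{(1-s)V(x)+sW\}$. With $V_\infty=\omega\nu/(1-\rho)$, this gives
$$(V(x')-V_\infty)_+\le\big(1-(1-\rho)\tau\big)(V(x)-V_\infty)_+.$$
Finally, $V(x_1)\le\omega|x_1-g^*|$ because $x_1=R(x_1)$. Iterating proves (a).

**Part (b).** Let $1\le k<\rho$. By Lemma 4.1, there are points $z_i=s_ip_i$, $i=1,2$, with $s_i>1$, $h(p_i)=u$, $p_1\ne p_2$ and
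$$k|z_1-z_2|\le q|p_1-p_2|.$$
Any values $g_1,g_2$ with $|g_1-g_2|\le q|p_1-p_2|$ can be realized as $g_i=b+Bp_i$. Take $B$ to be a multiple of a reflection that sends $p_1-p_2$ to $g_1-g_2$. It is symmetric and has norm at most $q$.

For two rest points, take $k=1$ and $g_i=z_i$. For a cycle, take $k=(2-\tau)/\tau$ and $t_i=(2-\tau)s_i-(1-\tau)\ge1$, and set
$$\tau g_1=t_2p_2-(1-\tau)p_1,\qquad \tau g_2=t_1p_1-(1-\tau)p_2.$$
Then $g_1-g_2=k(z_2-z_1)$, and (1) exchanges $p_1$ and $p_2$. ∎

## Appendix D. Analysis for Theorem 5.2(a)

We compare the iterate with a moving point on the ridge path. The comparison is chosen so that the error of first order in $q$ cancels. The motion along the path is controlled by a scalar lemma.

### D.1 The scalar recursion

**Lemma D.1.** Let $\Phi:[0,1]\to[0,1]$ be continuous, and let $(\tau_m)$ be a schedule tending to zero. Suppose $\sigma_m,\eta_m\in[\sigma_0,1]$, with $\sigma_0>0$, satisfy
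$$\tilde\sigma_m=\sigma_m+\tau_m(1-\sigma_m),\qquad w_m=\tau_m/\tilde\sigma_m,\qquad\Delta_m=\sigma_m-\eta_m,$$
$$\eta_{m+1}=\eta_m+w_m\Delta_m,\qquad\sigma_{m+1}=\min\{\tilde\sigma_m,\Phi(\eta_{m+1})+\varepsilon_{m+1}\}.$$
Then $\limsup|\Delta_m|\le4\limsup|\varepsilon_m|$. If $\varepsilon_m\to0$, every limit point of $\eta_m$ is a fixed point of $\Phi$.

*Proof.* We have $w_m\to0$ and $\sum w_m=\infty$. The limit points of $\eta_m$ therefore form an interval $\mathcal I$. Put $U(\eta)=\Phi(\eta)-\eta$ and $a_m=\tilde\sigma_m(1-\sigma_m)-\Delta_m$. Then
$$\Delta_{m+1}=\min\{\Delta_m+w_ma_m,\ U(\eta_{m+1})+\varepsilon_{m+1}\}.\tag{2}$$
Call a step *free* if the first entry attains the minimum. That entry is at least $(1-w_m)\Delta_m$. Since $a(s)=s(1-s)$ is 1-Lipschitz on $[0,1]$,
$$a_m\le a(\eta_m)+\tau_m\ \text{ if }\Delta_m\ge0,\qquad a_m\ge a(\eta_m)\ \text{ if }\Delta_m\le0.\tag{3}$$
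Fix $\delta>\delta_0:=\limsup|\varepsilon_m|$.

*Lower bound.* We claim that $U\ge-\delta_0$ on $\mathcal I$. Otherwise, in a neighborhood of some $\eta\in\mathcal I$, we eventually have $\Delta_m\le-c<0$. The sequence leaves this neighborhood downward. Its increments vanish, so it cannot approach $\eta$ again, a contradiction.

Hence (2) gives $\Delta_{m+1}\ge\min\{(1-w_m)\Delta_m,-2\delta\}$ for large $m$. It follows that
$$\Delta_m\ge-2\delta\quad\text{for all large }m.\tag{4}$$

*Upper bound.* Suppose $\Delta_m\ge4\delta+c$ infinitely often, for some $c>0$. Since $\eta_m$ is bounded, we also have $\Delta_m\le2\delta$ infinitely often. So there are arbitrarily late blocks $i\le m\le j$ on which $\Delta_m>2\delta$, with $\Delta_i\le2\delta+o(1)$ and $\Delta_j\ge4\delta+c$. Along a subsequence of blocks, $\eta_i\to\eta'$ and $\eta_j\to\eta''$.

Within these blocks, $w_m\le(\eta_{m+1}-\eta_m)/(2\delta)$. Summing (2), using (3), and passing to the limit of Riemann sums gives
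$$\int_{\eta'}^{\eta''}a\ge2\delta(2\delta+c)>4\delta^2.$$
Also $U\ge2\delta-\delta_0$ on $[\eta',\eta'']$, because $\Delta_m\le U(\eta_m)+\varepsilon_m$. Choose a closed interval $J\subset(\eta',\eta'')$ with $\int_Ja>4\delta^2$. For large $m$, $\eta_m\in J$ implies $U(\eta_m)+\varepsilon_m>0$.

Both $\eta'$ and $\eta''$ are limit points, so the sequence crosses $J$ downward infinitely often. Consider a late crossing: $\eta_m\in J$ for $i\le m\le j$, with $\eta_{i-1}$ above $J$ and $\eta_{j+1}$ below it. Then $\Delta_j<0$. By (2), a nonnegative $\Delta_m$ stays nonnegative while the sequence remains in $J$. So $\Delta_m<0$ throughout the crossing, and all steps from $i$ to $j$ are free. By (3) and (4),
$$2\delta\ge\Delta_j-\Delta_i\ge\frac1{2\delta}\sum_{m=i}^{j-1}a(\eta_m)|\eta_{m+1}-\eta_m|\longrightarrow\frac1{2\delta}\int_Ja>2\delta.$$
This is a contradiction. Letting $\delta\downarrow\delta_0$ proves the first assertion.

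*Fixed points.* If $\varepsilon_m\to0$, then $\Delta_m\to0$ and $U\ge0$ on $\mathcal I$. Suppose $U(\eta)>0$ for some $\eta\in\mathcal I$. Then $0<\eta<1$. Take late blocks that begin ever closer to $\eta$ and have $\sum w_m\in[1,2]$. Throughout them, $\eta_m=\eta+o(1)$ and every step is free. So $\Delta_m$ increases by at least $a(\eta)-o(1)$ over each block, contradicting $\Delta_m\to0$. ∎

### D.2 Reduction to the scalar recursion

If $q\omega<1$, Theorem 5.1 applies. We may therefore assume $q\le q^2\omega\le1/8$. If $b=0$, then $x_m\to0$, so assume $b\ne0$.

Let $\Psi(y)=1/\max\{1,h(y)/u\}$, $y_1=x_1$ and $\sigma_1=\eta_1=1$. Define $\tilde\sigma_m$, $w_m$, $\Delta_m$ and $\eta_{m+1}$ as in Lemma D.1, and set
$$y_{m+1}=(1-w_m)y_m+w_m(b+\sigma_mBy_m),\qquad\sigma_{m+1}=\min\{\tilde\sigma_m,\Psi(y_{m+1})\}.$$
By induction, the trial point is $\tilde\sigma_my_{m+1}$ and $x_m=\sigma_my_m$. The sequence $y_m$ is bounded by $\max\{|y_1|,|b|/(1-q)\}$. Hence $\sigma_m$ and $\eta_m$ are bounded away from zero.

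Put $\bar y(\eta)=(I-\eta B)^{-1}b$ and $e_m=y_m-\bar y(\eta_m)$. Direct substitution and the resolvent identity give
$$y_{m+1}-y_m=w_m\big[-(I-\sigma_mB)e_m+\Delta_mB\bar y(\eta_m)\big],$$
$$\bar y(\eta_{m+1})-\bar y(\eta_m)=w_m\Delta_m(I-\eta_{m+1}B)^{-1}B\bar y(\eta_m).$$
On subtraction, the forcing of first order in $B$ cancels:
$$e_{m+1}=\big[(1-w_m)I+w_m\sigma_mB\big]e_m-w_m\Delta_m\eta_{m+1}B^2(I-\eta_{m+1}B)^{-1}\bar y(\eta_m).$$
The matrix in brackets has norm at most $1-(1-q)w_m$. With $D=\limsup|\Delta_m|\le1$, we obtain
$$\limsup|e_m|\le\frac{q^2|b|D}{(1-q)^3}.\tag{5}$$

Apply Lemma D.1 with $\Phi=\Psi\circ\bar y$ and $\varepsilon_m=\Psi(y_m)-\Phi(\eta_m)$. Almost everywhere, $|\nabla\Psi(y)|\le\omega/|y|$. By (5), points on the segment from $\bar y(\eta_m)$ to $y_m$ have norm at least
$$\frac{|b|}{1+q}-\frac{q^2|b|}{(1-q)^3}-o(1).$$
Consequently,
$$D\le4\limsup|\varepsilon_m|\le\frac{4\omega q^2}{(1-q)^3/(1+q)-q^2}\,D.$$
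The numerator is at most $1/2$, and the denominator exceeds $0.57$ for $q\le1/8$. Thus $D=0$, and both $e_m$ and $\varepsilon_m$ tend to zero.

Every limit point of the run therefore has the form $x=\eta\bar y(\eta)$ with $\Phi(\eta)=\eta$. Since $g(x)=\bar y(\eta)$, this says $x=R(g(x))$.

Finally, let $h$ be polyhedral. Each $\eta\in\mathcal I\setminus\{1\}$ solves $\eta\langle n,\bar y(\eta)\rangle=u$ for one of finitely many vectors $n$. The left side is rational in $\eta$ and vanishes at zero, so there are finitely many solutions. The interval $\mathcal I$ is therefore a point. ∎

## Appendix E. Analysis for Theorem 5.2(b)

### E.1 A loss whose rest points are all unstable

**Lemma E.1.** Fix $\Lambda>1$. There is $\delta>0$ such that, for all large $d$, some vector $b$ and symmetric matrix $B$ with $|B|^2=2\Lambda/\sqrt{d-2}$ satisfy the following.

(i) If $b+Bx=x$, then $\|x\|_1>1$.

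(ii) If $b+Bx=tx$ with $t\in\mathbb R$ and $\|x\|_1=s\in[1-\delta,1+\delta]$, then no coordinate of $x$ vanishes. Moreover, with $n=\operatorname{sign}x$, the matrix $A_n=B+bn^\top/s$ has an eigenvalue of real part greater than $t$.

*Proof.* For $r>1$, write
$$p(t)=(t-r)\big((t-r^2)^2+(r-1)^2\big)=t^3-a_0t^2+a_1t-a_2,$$
$$\hat b=(a_2/\Lambda,\,-a_1/\Lambda,\,a_0-a_2/\Lambda),\qquad Q(t)=\hat b_3t^2-a_1t+a_2.$$
As $r\downarrow1$, we have $(a_0,a_1,a_2)\to(3,3,1)$ and, uniformly on $t\ge1$,
$$Q(t)/t^2\to1-1/\Lambda+(2t-1)(t-1)/t^2.$$
Fix $r$ so that $Q>0$ on $[1,\infty)$, $\hat b_3>0$ and $a_1r\ne a_2$. Then $Q>0$ on $(-\infty,0)$ as well.

Let $k=d-2$, $\beta=(\Lambda/\sqrt k)^{1/2}$ and $v=(0,0,1,\dots,1)/\sqrt k$. Define
$$B=\beta\big[e_2(e_1+v)^\top+(e_1+v)e_2^\top\big],$$
so that $|B|^2=2\beta^2$. On $E=\operatorname{span}(e_1,e_2,v)$, use coordinates
$$x=X_1e_1+\beta X_2e_2+X_3v/\sqrt k,\qquad\|x\|_1=|X_1|+\beta|X_2|+|X_3|.$$
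Let $b$ have coordinates $\hat b$. In these coordinates, $B$ acts by $X\mapsto(\beta^2X_2,\ X_1+X_3/\sqrt k,\ \Lambda X_2)$. As $d\to\infty$, this tends to the nilpotent map $NX=(0,X_1,\Lambda X_2)$. For $t\ne0$, put
$$X(t)=(t-N)^{-1}\hat b=\Big(\frac{\hat b_1}t,\ \frac{a_2-a_1t}{\Lambda t^2},\ \frac{Q(t)}{t^3}\Big).$$
Then $X_1(t)+X_3(t)=1-p(t)/t^3$. Part (i) follows for large $d$ because $p(1)<0$.

Suppose (ii) fails along a sequence with $d\to\infty$ and $s\to1$. The first coordinate of $b+Bx=tx$ gives $|t|\ge\hat b_1/s-\beta$. So $t$ is bounded away from zero and $x\in E$. Also $t$ is bounded, since otherwise $\|x\|_1\to0$ along a subsequence. Pass to a subsequence with $t\to t_\infty\ne0$. The coordinates of $x$ converge to $X(t_\infty)$, and $|X_1(t_\infty)|+|X_3(t_\infty)|=1$.

If $t_\infty<0$, all three limiting coordinates are nonzero. The matrix $A_n$ has range in $E$, so it has the eigenvalue $0>t$.

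If $t_\infty>0$, then $t_\infty=r$. Indeed, $X_1+X_3>1$ on $(0,r)$, while on $(r,\infty)$ both terms are positive and their sum is below 1. At $r$, we have $X_1,X_3>0$ and $X_2\ne0$. Thus $A_n|_E$ tends to $N+\hat b\,(1,0,1)$. The characteristic polynomial of this limit is $t^3(1-X_1(t)-X_3(t))=p(t)$, which has roots of real part $r^2>r$.

In both cases, (ii) holds far along the subsequence, a contradiction. ∎

**Lemma E.2.** Take $b,B,s$ as in Lemma E.1. There is a finite union $Z_s$ of affine subspaces of dimension at most $d-2$ with the following property. Suppose that:

- $x_m\to x$, where $b+Bx=tx$;
- the numbers $\theta_m>0$ are bounded, $\sum\theta_m=\infty$, and $\inf_m(1+\theta_mt)>0$;
- for large $m$, $x_{m+1}$ is the positive multiple of $x_m+\theta_m(b+Bx_m)$ with $L_1$ norm $s$.

Then $x_m\in Z_s$ for all large $m$.

*Proof.* For each sign vector $n$, choose a complex left eigenvector $\xi_n$ of $A_n$ whose eigenvalue $\zeta_n$ has maximal real part. Let
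$$Z_s=\bigcup_n\{y\in\mathbb R^d:\langle n,y\rangle=s,\ \xi_n^\top y=0\}.$$
Each member is a proper affine subset of its hyperplane, because that hyperplane spans $\mathbb R^d$.

For $n=\operatorname{sign}x$, we eventually have $\langle n,x_m\rangle=s$. The update then becomes a power iteration:
$$x_{m+1}=\frac{(I+\theta_mA_n)x_m}{1+\theta_mt_m},\qquad t_m=\frac{\langle n,A_nx_m\rangle}s\to t.$$
Since $\operatorname{Re}\zeta_n>t$, we get $|\xi_n^\top x_{m+1}|\ge(1+c'\theta_m)|\xi_n^\top x_m|$ for some $c'>0$ and all large $m$. Boundedness forces $\xi_n^\top x_m=0$. ∎

### E.2 Almost sure non-convergence

Normalize $u=1$ and apply Lemma E.1 with $1<\Lambda<C/2$. For large $d$, $|B|\le q$. Take $g(x)=b+Bx$.

Suppose a run converges to $x$. By Lemmas B.1 and E.1(i), $g(x)=tx$ with $t>1$ and $\|x\|_1=1$. By Lemma E.1(ii), the late iterates and trial points have the sign pattern of $x$. The $m$th trial point then has $L_1$ norm at least $\|x_m\|_1+c\tau_m(t-1)/2$. So every sufficiently late step is clipped. Lemma E.2, with $\theta_m=c\tau_m/(1-c\tau_m)$, shows that some clipped iterate lies in $Z_1$.

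It remains to show that this happens only for a null set of starts. Let $F_m(y)=(1-c\tau_m)y+c\tau_mg(y)$. Outside a countable set of $c$, every $F_m$ is invertible and
$$\big\langle n,(F_j\circ\dots\circ F_i)^{-1}(0)\big\rangle\ne1\tag{6}$$
for all $i\le j$ and all sign vectors $n$. Indeed, each excluded condition is a rational equation in $c$ that fails at $c=0$.

Fix a finite itinerary ending in a clipped step, recording which steps are clipped and a sign vector for each. Along it, the last iterate is a composition of maps $F_m$ and maps $z\mapsto z/\langle n,z\rangle$. The first normalization is a submersion onto a hyperplane. By (6), each later normalization acts on a hyperplane that misses the origin, so it is a local diffeomorphism between hyperplanes. The composition is a submersion, and its preimage of $Z_1$ is null. There are countably many itineraries. ∎

## Appendix F. Analysis for Theorem 5.3 and Corollary 5.4

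### F.1 Reduction to the floor

Let $\Sigma=\{h=l\}$, and let $v=\nabla\psi$ for a smooth $\psi$ with bounded Hessian. Put
$$f(x)=\tfrac12|x|^2-\epsilon\psi(x).$$
For small $\epsilon>0$, we have $f\in\mathcal F_q$ and $\epsilon h(v)<l$ on $\Sigma$. Every step from $\Sigma$ then triggers the floor, and
$$x_{m+1}=T_{\theta_m}(x_m),\qquad T_\theta(x)=\frac{l\,(x+\theta v(x))}{h(x+\theta v(x))},\qquad\theta_m=\frac{\epsilon\tau_m}{1-\tau_m}\le\frac\epsilon q.$$
Here $\sum\theta_m=\infty$. By Lemma B.1, the limit $x$ of a convergent run satisfies $v(x)\in\mathbb Rx$.

In the coordinate $s=x/|x|$, the map $T_\theta$ is the Euclidean normalization of $s+\theta v(x)/|x|$. The field $v(x)/|x|$ is Lipschitz in $s$, and Euclidean normalization is smooth near the unit sphere. So this map differs from the identity by an $O(\theta)$-Lipschitz map. For small $\epsilon$, it is bi-Lipschitz onto its image, and its preimages of null sets are null.

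### F.2 Part (b)

Rescale so that $\mathbb E\|x_1\|_1=1$. Take $v=b+Bx$ from Lemma E.1 with $\Lambda=2$. The variable $l$ is an average of $d$ independent unit exponentials. Hence $|l-1|\le\delta$ with probability at least $1-2e^{-cd}$.

Choose $\epsilon$ so that Section F.1 applies to all these $l$, and so that $\theta_m\|v\|_1\le l/2$ on $\Sigma$. By Lemma E.2, a convergent run enters the null set $Z_l\cap\Sigma$. Its start therefore lies in a null subset of $\Sigma$. Conditional on $l$, the start is uniform on $\Sigma$, which proves (b). ∎

### F.3 Part (a)

**Construction.** Normalize $l=1$. There is a differentiability point $p\in\Sigma$ at which $n=\nabla h(p)$ is not parallel to $p$. Otherwise $h(x)/|x|$ would have zero gradient almost everywhere and would be constant.

Let $H=n^\perp$ and $P=I-pn^\top$, the projection onto $H$ along $p$. Then $Pn\ne0$. Choose an orthonormal basis $e_1,\dots,e_{d-1}$ of $H$ with $e_1=Pn/|Pn|$. Write $y_i=\langle e_i,y\rangle$, and let $\partial_i$ be the derivative along $e_i$.

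Let $\chi$ be a smooth radial function supported in the unit ball and equal to 1 near zero. Define
$$F=\chi y_1y_2,\qquad G=-\partial_1F+3\chi\,(\partial_2F-y_2),\qquad\phi=F+\frac{\langle n,y\rangle}{|Pn|}G.$$
On $H$, we have $P\nabla\phi=\nabla F+Ge_1$. So the field $Y(y)=-y+P\nabla\phi(y)$ on $H$ has components
$$Y_j=-y_j+\partial_jF\quad(j\ge2),\qquad Y_1=-y_1+3\chi Y_2.$$
If $Y(y)=0$, then $y_1=0$. Hence $\partial_jF=0$ for $j\ge2$, and so $y=0$.

Let $J=DY(0)$. On $H_u=\operatorname{span}(e_1,e_2)$, it equals
$$\begin{pmatrix}2&-3\\1&-1\end{pmatrix},$$
with eigenvalues $e^{\pm i\pi/3}$. On the span $H_s$ of the remaining basis vectors, it equals $-I$.

For small $\delta>0$, take
$$\psi(x)=\langle p,x\rangle+\delta^2\phi\big((x-p)/\delta\big),\qquad v(x)=p+\delta\nabla\phi\big((x-p)/\delta\big).$$
We fix $\delta$ next, and then choose $\epsilon$ as in Section F.1 with $\theta_m\le1/4$.

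**The only possible limits are $\pm p$.** Outside the $\delta$-ball around $p$, we have $v=p$, so $v(x)\in\mathbb Rx$ forces $x=-p$.

Suppose that, along a sequence $\delta\to0$, there are points $x=p+\delta y\in\Sigma$ with $0<|y|\le1$ and $v(x)=tx$. Then $t\to1$, and differentiability of $h$ at $p$ gives $\langle n,y\rangle=o(|y|)$. Applying $P$ gives $P\nabla\phi(y)=tPy$.

A nonzero limit point of $y$ would be a nonzero zero of $Y$. If instead $y\to0$, a limit point of $y/|y|$ would lie in the kernel of $J$. Both are impossible. So for small fixed $\delta$, the only solutions of $v(x)\in\mathbb Rx$ on $\Sigma$ are $\pm p$.

**Both limits attract null sets.** Near either point, use the bi-Lipschitz chart $w=x/\langle n,x\rangle-p\in H$. In it, $T_\theta$ reads
$$w'=w+\theta\,\frac{Pv(x)-\langle n,v(x)\rangle w}{\langle n,x\rangle+\theta\langle n,v(x)\rangle}.\tag{7}$$
Near $-p$, we have $v=p$ and the denominator lies in $[-1,0)$. So $|w'|\ge(1+\theta)|w|$, and a run converges to $-p$ only by hitting it exactly.

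Near $p$, we have $x=(p+w)/h(p+w)$. Since $h$ is convex and differentiable at $p$, its subgradients at nearby points tend to $n$. Hence $x-p-w$ has an arbitrarily small Lipschitz constant near $w=0$. With $\theta'=\theta/(1+\theta)$, equation (7) becomes
$$w'=w+\theta'\big(Jw+r_\theta(w)\big),$$
where the Lipschitz constant of $r_\theta$ near zero is arbitrarily small, uniformly in $\theta$.

Give $H_u$ a norm in which $J$ is rotation by $\pi/3$, and give $H_u\oplus H_s$ the maximum norm. Choose a closed ball $W$ around zero on which $r_\theta$ is $\frac14$-Lipschitz. Consider two runs staying in $W$, whose difference has components $(a,b)\in H_u\oplus H_s$ with $\|a\|\ge\|b\|$. After one step,
$$\|a'\|\ge(1+\theta'/4)\|a\|,\qquad\|b'\|\le(1-\theta')\|b\|+\tfrac{\theta'}4\|a\|\le\|a\|.$$
So the inequality $\|a\|\ge\|b\|$ persists, and the difference grows without bound unless it is zero.

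For each $m$, consider the closed set of states at time $m$ whose runs remain in $W$ forever. It meets each translate of $H_u$ at most once, so it is null by Fubini's theorem. Pulling back these sets and $\{-p\}$ by Section F.1, and taking the union over $m$, proves (a). ∎

### F.4 Corollary 5.4

For a multiple of the Euclidean norm, $S$ is a nearest-point map. The exact-gradient case of [1, Theorem 5.1] states that, for an $L$-smooth $f$ and $\tau<1/L$,
$$\sum_{m=1}^M\frac{|x_{m+1}-x_m|^2}{\tau^2}\le\frac{2\big(f(x_1)-\inf_{l\le h\le u}f\big)}{\tau(1-L\tau)}.$$
This gives the bound.

For any other norm, take the loss from Section F.3 and a non-convergent run on $\Sigma$. The bound would imply $x_{m+1}-x_m\to0$. The limit set would then be connected and would consist of fixed points of the continuous map $T_\theta$. The only such points are $\pm p$, so the run would converge, a contradiction. ∎
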